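\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\e{\mathrm{e}}
\def\iu{\mathrm{i}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Tu}{Tu}
\DeclareMathOperator{\tu}{tu}
\DeclareMathOperator{\fr}{frac}

\title{Decomposition points in sparse recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generic least squares problem in $n$ variables, at most $s$ of which may be non-zero, has $r=\binom{n}{s}$ local minimizers and $\binom{n}{s-1}$ saddle points. We ask how many of the saddle points actually join different components of a lower level set. The number $d$ of these decomposition points depends on the data, and the Morse relation of L\"ammel and Shikhman holds for it: $(n-s)d\geq r-1$. We prove that this relation is sharp up to an absolute constant. For all $n>s$ and any number $m\geq s$ of measurements, there is an open set of data with $(n-s)d\leq 14(r-1)$. For such data only a fraction $O(1/s)$ of the saddle points joins components. The obstacle is Tur\'an's hypergraph problem: the supports of the decomposition points always form a Tur\'an system, so a Tur\'an system of optimal order has to be produced by least squares. We also show that the largest value of $d$ is exactly $\binom{n-1}{s-1}$, and that Gaussian data are close to this extreme. For $s=3$ we find the smallest value exactly. For $s=4$ its asymptotic proportion lies between $0.438$ and $4/9$.
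\end{abstract}

\section{Introduction}

In compressed sensing one looks for a vector with few non-zero entries which explains given linear measurements. For a sensing matrix $A\in\R^{m\times n}$, a measurement vector $b\in\R^m$ and a sparsity level $s$, \citet{beck} state this task as the \emph{sparse recovery problem}
\[
\mbox{SR}:\quad \min_{x\in\R^n}\ f(x)=\frac12\|Ax-b\|_2^2\quad\mbox{s.\,t.}\quad \|x\|_0\leq s,
\]
where $\|x\|_0$ is the number of non-zero entries of $x$. The following assumption is in force everywhere below.

\begin{assumption}
It holds that $2\leq s<n$ and $s\leq m$.
\end{assumption}

The global structure of SR was described by \citet{ls20} in terms of the M-stationary points of \citet{burdakov}; see \citet{ls19} and \citet{sl21} for nonlinear versions. A connected component of the lower level set is born at each local minimizer. Components can merge only at \emph{saddle points}, the M-stationary points with $s-1$ non-zero entries, and at most $n-s$ components are lost at each of them. This yields the Morse relation
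\begin{equation}\label{eq:morse}
(n-s)\,r_1\geq r-1
\end{equation}
between the number $r_1$ of saddle points and the number $r$ of local minimizers.

Under the hypotheses of that result one always has $r=\binom ns$ and $r_1=\binom n{s-1}$, see Lemma \ref{lem:supp}. Thus (\ref{eq:morse}) does not depend on the data, and its two sides differ by a factor of at least $s/2$. Its proof, however, uses only those saddle points at which components really do merge. As in smooth global optimization, cf.\ \citet{jjt}, we call them \emph{decomposition points}. They are the mountain passes of SR. For their number $d$ the same proof gives
\begin{equation}\label{eq:morse-d}
(n-s)\,d\geq r-1.
\end{equation}
The number $d$ does depend on the data. Our question is the following: \emph{how many of the saddle points of SR are decomposition points, and can (\ref{eq:morse-d}) be close to an equality?}

This question leads to a second line of research, which goes back to \citet{turan}. A \emph{Tur\'an system} is a family of $(s-1)$-subsets of $\{1,\ldots,n\}$ such that every $s$-subset contains a member of the family. Let $\Tu(n,s)$ be the smallest size of such a family, and let $\tu(s)=\lim_{n\to\infty}\Tu(n,s)/\binom n{s-1}$. \citet{mantel} proved $\tu(3)=1/2$, and Tur\'an's conjecture $\tu(4)=4/9$ is the well-known tetrahedron problem. The constructions of \citet{kim} and \citet{frankl} give $\tu(s)=O(\ln s/s)$, and \citet{decaen94} conjectured that $s\cdot\tu(s)\to\infty$. This was disproved by \citet{pikhurko}, who showed $\tu(s)\leq 6.239/s$. \citet{gao} improved the bound to $4/(s+1)$. Tur\'an systems with an additional connectivity property were studied by \citet{chappelon}, in the complementary language of covering designs. We will see that the supports of the decomposition points form a Tur\'an system. Had de Caen's conjecture been true, (\ref{eq:morse-d}) could therefore not be sharp up to any constant factor.

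Denote by $d_{\min}$ and $d_{\max}$ the extreme values of $d$ over generic data of a given format $(m,n,s)$. Our main results are these:
\begin{itemize}
\item[(i)] The relation (\ref{eq:morse-d}) is \emph{sharp up to an absolute constant}. For every format,
\[
\frac{r-1}{n-s}\ \leq\ d_{\min}\ \leq\ 14\,\frac{r-1}{n-s},
\]
see Theorem \ref{thm:main}. The upper bound is met even by noiseless data $b=Ax^*$.
\item[(ii)] We have $d_{\min}\geq\Tu(n,s)$ and $d_{\max}=\binom{n-1}{s-1}$, see Theorem \ref{thm:bounds} and Example \ref{ex:max}. For $s=3$ we get $d_{\min}=\lfloor (n-1)^2/4\rfloor+1$. For $s=4$ we get $d_{\min}/r_1\to4/9$, provided that Tur\'an's conjecture holds, see Proposition \ref{prop:small}.
\item[(iii)] For \emph{Gaussian} sensing matrices with $m\geq2s$ and $n\geq3s$, the expected proportion of saddle points which are not decomposition points is of exact order $s/n$, see Theorem \ref{thm:gauss}.
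\end{itemize}

The earlier work closest to (i) is \citet{pikhurko}. Result (i) implies the bound $\tu(s)=O(1/s)$, with a worse constant than the known ones, but it does not follow from that bound. For general smooth functions the connections between local minimizers can be prescribed at will, see \citet{floudas}. In SR, the $\binom n{s-1}$ saddle values are determined by only $O(n^2)$ inner products, and for $s\geq4$ almost no Tur\'an system occurs, see Remark \ref{rem:count}. We borrow two ideas from combinatorics: checksums from \citet{kim} and \citet{frankl}, and a recursion on geometrically shrinking parts from \citet{pikhurko}. The checksums are implemented by the classical group law on a rational curve with an isolated real node, cf.\ \citet{lin}. The new ingredient is a way of nesting one least squares problem inside another, see Lemmas \ref{lem:nest} and \ref{lem:select}. It makes the recursion possible within SR.

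Section \ref{sec:dec} describes decomposition points combinatorially. Section \ref{sec:bounds} gives the bounds which hold for all generic data. The nesting construction is the subject of Section \ref{sec:real}, and Section \ref{sec:sharp} applies it to the Morse relation. Gaussian data are treated in Section \ref{sec:gauss}.

We write $[n]=\{1,\ldots,n\}$, $I+v=I\cup\{v\}$ and $I-v=I\setminus\{v\}$. The columns of $A$ are $a_1,\ldots,a_n$, and $A_I$ consists of those with index in $I$. The support of $x$ is $I_1(x)$, and $X_I=\{x\in\R^n\mid I_1(x)\subset I\}$. The lower level set $M^a$ consists of the feasible points with $f(x)\leq a$, and $M^{<a}$ of those with $f(x)<a$. The fractional part of a real number $y$ is $\fr(y)$.

\section{Decomposition points}\label{sec:dec}

We recall the notions used by \citet{ls20}. The matrix $A$ is \emph{$s$-regular} if any $s$ of its columns are linearly independent. A feasible point $\bar x$ is \emph{M-stationary} if $\partial_jf(\bar x)=0$ for all $j\in I_1(\bar x)$. It is \emph{nondegenerate} if, in addition,
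\begin{itemize}
\item[] ND1: $\|\bar x\|_0<s$ implies $\partial_if(\bar x)\neq0$ for all $i\notin I_1(\bar x)$,
\item[] ND2: the columns of $A_{I_1(\bar x)}$ are linearly independent.
\end{itemize}
For $s$-regular $A$ and $|I|\leq s$, let $x^I$ be the unique minimizer of $f$ on $X_I$. We put
\begin{equation}\label{eq:rho}
\rho(I)=f(x^I)=\frac12\operatorname{dist}(b,\operatorname{range}A_I)^2
=\frac{\det\left([A_I\ b]^\top[A_I\ b]\right)}{2\det\left(A_I^\top A_I\right)}.
\end{equation}

\begin{lemma}[Supports]\label{lem:supp}
Let $A$ be $s$-regular. All M-stationary points are nondegenerate if and only if $\rho(I)<\rho(J)$ whenever $J\subsetneq I$ and $|I|\leq s$. In this case the M-stationary points are the points $x^I$, the support of $x^I$ is $I$, and $x^I$ is a local minimizer exactly if $|I|=s$. In particular, $r=\binom ns$ and $r_1=\binom n{s-1}$.
\end{lemma}

\begin{proof}
Every $x^I$ is M-stationary. By convexity, an M-stationary point with support $J$ equals $x^J$. It satisfies ND2 by $s$-regularity, and if it violates ND1 at the index $i$, then $\rho(J+i)=\rho(J)$. Conversely, let $\rho(I)=\rho(J)$ with $J\subsetneq I$. Then $x^I=x^J$, and this point violates ND1 at each $i\in I\setminus J$.

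Strict monotonicity of $\rho$ forces $I_1(x^I)=I$. If $|I|=s$, the feasible set coincides with $X_I$ near $x^I$, so $x^I$ is a local minimizer. If $|I|<s$, then ND1 gives a feasible direction of descent.
\end{proof}

\begin{definition}[Simple data]
The data $(A,b)$ are called simple if $A$ is $s$-regular, all M-stationary points are nondegenerate, and the saddle points have pairwise different values.
\end{definition}

\citet{ls20} assume for (\ref{eq:morse}) that all M-stationary values are different. We ask for less in order to include the case $m=s$, where every local minimizer has value zero. The extremes $d_{\min}$ and $d_{\max}$ are taken over simple data.

\begin{lemma}[Genericity]\label{lem:gen}
\begin{itemize}
\item[(a)] The data which are not simple form the zero set of a non-zero polynomial. If $m>s$, the simple data with pairwise different M-stationary values are dense.
\item[(b)] Let simple data with $s$ rows be given, and let $m\geq s$ and $\|x^*\|_0=s$. Then there are simple data $(A,b)$ with $m$ rows, with the same function $\rho$, and with $b=Ax^*$.
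\end{itemize}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{lem:supp}, simplicity means that $\det(A_S^\top A_S)\neq0$ for $|S|=s$, and that $\rho(I)\neq\rho(J)$ for certain pairs with $I\not\subset J$ and $|J|<s$. By (\ref{eq:rho}), each of these conditions says that a polynomial does not vanish. To see that the polynomials are non-zero, take a $\min\{m,n\}$-regular $A$ and $b=a_i$ with $i\in I\setminus J$. Then $\rho(I)=0<\rho(J)$. If $m>s$, this works for $|J|=s$ as well.

(b) With $s$ rows we have $b=Ax^{S}$ for $S=I_1(x^*)$, and $x^S$ has support $S$. Rescale the columns of $A_S$ so that $x^S$ becomes $x^*$, and append $m-s$ zero rows to $A$ and $b$. Neither operation changes $\rho$.
\end{proof}

Let the data be simple. The saddle point $x^T$ and the local minimizer $x^S$ are called \emph{adjacent} if $T\subset S$. Each saddle point has $n-s+1\geq2$ adjacent minimizers, all of smaller value.

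\begin{definition}[Decomposition point, exit]
A saddle point $x^T$ is called a decomposition point if its adjacent minimizers do not all lie in the same connected component of $M^{<\rho(T)}$. The exit of a local minimizer is its adjacent saddle point of least value. We denote by $d$ the number of decomposition points, and by $d_0$ the number of saddle points which are the exit of some local minimizer.
\end{definition}

In statistical terms, the exit of $x^S$ is the result of one step of backward elimination from the model $S$.

Both notions can be read off from a \emph{merging process}. List the $(s-1)$-subsets of $[n]$ as $T_1,\ldots,T_{r_1}$ by increasing value of $\rho$. Let $\mathcal P_0$ be the partition of the family of all $s$-subsets into singletons. Obtain $\mathcal P_k$ from $\mathcal P_{k-1}$ by uniting all classes which contain a superset of $T_k$.

\begin{lemma}[Merging]\label{lem:merge}
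For simple data, $x^{T_k}$ is a decomposition point if and only if $\mathcal P_k\neq\mathcal P_{k-1}$. It is an exit if and only if some superset of $T_k$ forms a singleton class of $\mathcal P_{k-1}$.
\end{lemma}

\begin{proof}
Put $a=\rho(T_k)$. The set $M^{<a}$ is the union of the finitely many convex and relatively closed sets $E_S=M^{<a}\cap X_S$, $|S|=s$. Each non-empty $E_S$ contains $x^S$. Hence two minimizers lie in the same component exactly if their sets $E_S$ are linked by a chain in which consecutive sets intersect.

If $S$ and $S'$ contain a common $T_i$ with $i<k$, then $x^{T_i}\in E_S\cap E_{S'}$. Conversely, if $E_S\cap E_{S'}\neq\emptyset$, then $\rho(S\cap S')<a$. Pass from $S$ to $S'$ by exchanging one element at a time and keeping $S\cap S'$. Consecutive sets intersect in an $(s-1)$-set of value at most $\rho(S\cap S')$, that is, in some $T_i$ with $i<k$. Thus minimizers $x^S,x^{S'}\in M^{<a}$ lie in the same component exactly if $S$ and $S'$ lie in the same class of $\mathcal P_{k-1}$. This proves the first assertion.

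The second holds because $\{S\}$ is a class of $\mathcal P_{k-1}$ exactly if $S$ contains none of $T_1,\ldots,T_{k-1}$.
\end{proof}

Consequently, $d$ and $d_0$ depend only on the order of the saddle values, and they are locally constant on the open set of simple data. The process starts with $r$ classes, ends with one class, and loses at most $n-s$ classes in each step. This is the relation (\ref{eq:morse-d}).

\section{Bounds}\label{sec:bounds}

Being an exit is a local property, whereas being a decomposition point is a global one. The two counts are nevertheless close.

\begin{lemma}[Exits]\label{lem:exit}
For simple data every exit is a decomposition point, and
\[
d_0\leq d\leq d_0+\frac{r_1}{\max\{s,\,n-s+2\}}.
\]
\end{lemma}

\begin{proof}
The first assertion follows from Lemma \ref{lem:merge}. Call $T_k$ \emph{fresh} if all its supersets form singleton classes of $\mathcal P_{k-1}$, and let $N$ be the number of fresh sets. Consider the number of classes with more than one member. It is $0$ at the start and $1$ at the end. It grows by one at a fresh set and does not grow at any other step. It drops at every decomposition point which is not an exit. Hence $d-d_0\leq N-1$.

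Two fresh sets cannot lie in a common $s$-set, because this set would no longer be a singleton class at the later of the two steps. Therefore they cannot contain a common $(s-2)$-set either. We obtain $(n-s+1)N\leq\binom ns$ and $(s-1)N\leq\binom n{s-2}$. These inequalities say that $N\leq r_1/s$ and $N\leq r_1/(n-s+2)$.
\end{proof}

The upper bound in the next theorem is proved by a rank argument of the kind used for weak saturation, cf.\ \citet{kalai}.

\begin{theorem}[Bounds for SR]\label{thm:bounds}
For simple data the supports of the decomposition points form a Tur\'an system, and
\[
\Tu(n,s)\leq d\leq\binom{n-1}{s-1}.
\]
\end{theorem}

\begin{proof}
Every $s$-set $S$ contains the support of the exit of $x^S$. By Lemma \ref{lem:exit}, this gives the first assertion and the lower bound.

For the upper bound, let $C_j$ be the real vector space with the $j$-subsets of $[n]$ as a basis, and let $\partial:C_j\to C_{j-1}$ be the simplicial boundary map. Since $\partial\partial(S+n)=0$ for $n\notin S$, the space $\partial C_s$ is spanned by the chains $\partial S$ with $n\in S$. So its dimension is at most $\binom{n-1}{s-1}$. Let $Z\subset C_s$ be the kernel of $\partial$.

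For each decomposition point $x^{T_k}$ choose a class $\mathcal C_k$ of $\mathcal P_{k-1}$ and indices $v,v'\notin T_k$ such that $T_k+v\in\mathcal C_k$ and $T_k+v'\notin\mathcal C_k$. For $z=\sum z_SS\in Z$ put
\[
y_k(z)=\sum_{S\in\mathcal C_k}z_S\,\partial S\ \in\ \partial C_s.
\]
If $i<k$, then $\mathcal C_k$ contains either all supersets of $T_i$ or none. As $\partial z=0$, the coefficient of $T_i$ in $y_k(z)$ vanishes in both cases. The coefficient of $T_k$ in $y_k(z)$ is a linear functional on $Z$. It is not identically zero, since it equals $\pm1$ at $z=\partial(T_k+v+v')$. Choose $z\in Z$ at which none of these finitely many functionals vanishes. Then the $d$ chains $y_k(z)$ are in echelon form. Hence they are linearly independent, and $d\leq\dim\partial C_s$.
\end{proof}

\citet{decaen83} proved that $\Tu(n,s)\geq\frac{n-s+1}{(n-s+2)(s-1)}\binom n{s-1}$. By Theorem \ref{thm:bounds}, it follows that
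\[
(n-s+2)\,d\geq\frac{s}{s-1}\,r.
\]
So for fixed $s$ and large $n$ the relation (\ref{eq:morse-d}) is never an equality.

\begin{remark}[Few Tur\'an systems occur]\label{rem:count}
Fix $s\geq4$. By (\ref{eq:rho}), the order of the saddle values is determined by the signs of at most $n^{2s}$ polynomials of degree at most $2s$ in the $O(n^2)$ entries of $[A\ b]^\top[A\ b]$. By \citet{warren}, $p$ polynomials of degree at most $D$ in $q\leq p$ variables have at most $(4\e Dp/q)^q$ strict sign patterns. Hence only $2^{O(n^2\log n)}$ families arise from the decomposition points of SR. On the other hand, there are $2^{\Omega(n^{s-1})}$ Tur\'an systems, since $\tu(s)<1$ and one may add arbitrary sets to a smallest system.
\end{remark}

\section{Realization}\label{sec:real}

We need a way of prescribing the order of the saddle values which can be used recursively. It has to treat subsets of all sizes at once, because a support may meet a part of $[n]$ in any number of elements.

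\begin{definition}[Flag]\label{def:flag}
A flag on a finite set $V$ is a sequence $F=(F_0,F_1,\ldots)$ of real functions on $V$ with the following property: for every $k\geq1$ and every $k$-subset $T\subset V$, the restrictions of $F_0,\ldots,F_{k-1}$ to $T$ are linearly independent. There are then unique coefficients with
\[
F_l|_T=\sum_{j=0}^{k-1}c^F_{jl}(T)\,F_j|_T\quad\mbox{for } l\geq k.
\]
The weight of $T$ is $w_F(T)=c^F_{k-1,k}(T)$, and $w_F(\emptyset)=0$. We say that $F$ selects $T$ if there is $v\in V\setminus T$ such that
\[
w_F(T)\leq w_F(T+v-u)\quad\mbox{for all }u\in T.
\]
\end{definition}

\begin{lemma}[From flags to data]\label{lem:real}
For every flag $F$ on $[n]$ there are simple data with $s$ rows such that $w_F(T)<w_F(T')$ implies $\rho(T)<\rho(T')$ for all $(s-1)$-sets $T,T'$. In particular, $F$ selects the support of every exit.
\end{lemma}

\begin{proof}
Fix $B>\max_T|w_F(T)|$. For $K>0$ define vectors in $\R^s$ by
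\[
a_v=\left(KF_0(v),\ldots,KF_{s-2}(v),F_{s-1}(v)\right)^\top,\qquad b=(0,\ldots,0,-K,B)^\top.
\]
The matrix $A$ is $s$-regular by Definition \ref{def:flag}. For $|T|=s-1$, the range of $A_T$ is the hyperplane with normal vector
\[
y_T=\left(-c^F_{0,s-1}(T)/K,\ \ldots,\ -c^F_{s-2,s-1}(T)/K,\ 1\right)^\top.
\]
Therefore
\[
2\rho(T)=\frac{(B+w_F(T))^2}{\|y_T\|_2^2}\ \longrightarrow\ (B+w_F(T))^2\quad\mbox{as }K\to\infty.
\]
For large $K$ all required strict inequalities hold. They survive a small perturbation, which by Lemma \ref{lem:gen}(a) can be chosen to make the data simple.
\end{proof}

\begin{example}[Moment curve]\label{ex:max}
Let $t_v$, $v\in V$, be distinct real numbers. Then $F_j(v)=t_v^j$ is a flag. On a $k$-set $T$, the monomial $t^k$ agrees with the polynomial $t^k-\prod_{v\in T}(t-t_v)$ of degree less than $k$. Hence $w_F(T)=\sum_{v\in T}t_v$.

Take $V=[n]$, $t_v=v$ and the data from Lemma \ref{lem:real}. The exit of $x^S$ is obtained by deleting the largest element of $S$. So every $(s-1)$-subset of $[n-1]$ is the support of an exit. Together with Theorem \ref{thm:bounds} and Lemma \ref{lem:gen}(b), this shows for every format that
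\[
d_{\max}=\binom{n-1}{s-1}.
\]
\end{example}

We now enlarge a given flag by new points. The old points are shrunk to a tiny cluster on the moment curve, and one linear condition is imposed which creates a checksum. The next two lemmas share the following setting:
\begin{itemize}
\item $V$ is the disjoint union of $U$ and $W$, either of which may be empty, and $G$ is a flag on $W$.
\item A number $\beta\in(0,1/2)$ is fixed. The elements $u\in U$ have pairwise different \emph{angles} $\theta_u\in(\beta,1)$. All elements $v\in W$ have the angle $\theta_v=\beta$.
\item A number $\phi$ is fixed such that the \emph{checksum}
\[
g(T)=\fr\Big(\phi+\sum_{v\in T}\theta_v\Big)
\]
is non-zero for all $T\subset V$, including $T=\emptyset$.
\end{itemize}

\begin{lemma}[Nesting]\label{lem:nest}
For all sufficiently small $\eps>0$ there is a flag $F=F^\eps$ on $V$ such that, for every non-empty $T\subset V$,
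\begin{equation}\label{eq:nest}
w_F(T)=\sum_{v\in T}\cot\pi\theta_v-\cot\pi g(T)
+\eps\left(1-\frac{\sin^2\pi\beta}{\sin^2\pi g(T)}\right)w_G(T\cap W)+O(\eps^2).
\end{equation}
\end{lemma}

\begin{proof}
\emph{1) Definition of $F$.} Put $t_v=\cot\pi\theta_v$ and $\tau=\cot\pi\beta$. Write a real polynomial as $p(t)=\sum_lp_l\,(t-\tau)^l$, and define the linear functionals
\[
\ell(p)=\operatorname{Im}\left(\e^{\iu\pi\phi}p(-\iu)\right),\qquad
\Lambda_v(p)=\begin{cases}p(t_v),&v\in U,\\ \sum_l\eps^l\,G_l(v)\,p_l,&v\in W.\end{cases}
\]
Since $\cot\pi\alpha+\iu=\e^{\iu\pi\alpha}/\sin\pi\alpha$, we have for non-integer real numbers $\alpha_j$:
\begin{equation}\label{eq:group}
\ell\Big(\prod_j(t-\cot\pi\alpha_j)\Big)=0\quad\Longleftrightarrow\quad\phi+\sum_j\alpha_j\in\mathbb Z.
\end{equation}
In particular $\ell(1)\neq0$, because $g(\emptyset)\neq0$. The polynomials $P_j=t^{j+1}-\ell(t^{j+1})/\ell(1)$, $j\geq0$, are linearly independent and lie in the kernel of $\ell$. We set
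\[
F_j(v)=\Lambda_v(P_j).
\]

\emph{2) $F$ is a flag.} Let $|T|=k\geq1$ and $h=|T\cap W|$. On $T\cap W$ we express the functions $G_l$, $l\geq h$, through $G_0,\ldots,G_{h-1}$. The conditions $\ell(p)=0$ and $\Lambda_v(p)=0$, $v\in T$, then become the following $k+1$ linear equations:
\begin{equation}\label{eq:sys}
\begin{gathered}
\ell(p)=0,\qquad p(t_u)=0\quad\mbox{for }u\in T\cap U,\\
p_j+\sum_{l\geq h}\eps^{l-j}\,c^G_{jl}(T\cap W)\,p_l=0\quad\mbox{for }0\leq j<h.
\end{gathered}
\end{equation}
Let $\mathcal L_\eps$ be the linear map given by their left-hand sides on the $(k+1)$-dimensional space of polynomials of degree at most $k$. It depends polynomially on $\eps$. An element of the kernel of $\mathcal L_0$ vanishes at the points $t_u$, $u\in T\cap U$, and to order at least $h$ at $\tau$. So it is a scalar multiple of $\prod_{v\in T}(t-t_v)$. By (\ref{eq:group}) and $g(T)\neq0$, the scalar is zero. Hence, for small $\eps$, the map $\mathcal L_\eps$ is invertible and its inverse is uniformly bounded.

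If $\sum_{j<k}\gamma_jF_j$ vanishes on $T$, then $\sum_{j<k}\gamma_jP_j$ lies in the kernel of $\mathcal L_\eps$, so all $\gamma_j$ are zero. Thus $F$ is a flag.

\emph{3) The weight.} The polynomial $p=P_k-\sum_{j<k}c^F_{jk}(T)P_j$ is monic of degree $k+1$ and solves (\ref{eq:sys}). Its coefficient of $t^k$ is $-w_F(T)$. In other words, $w_F(T)$ is the sum of the roots of $p$.

We compare $p$ with an explicit polynomial. Put $\omega=w_G(T\cap W)$, and define $\eta$ near zero by $\cot\pi(\beta+\eta)=\tau+\eps\omega$. Then
\[
\pi\eta=-\eps\,\omega\sin^2\pi\beta+O(\eps^2).
\]
Let $q$ be the monic polynomial of degree $k+1$ with the roots $t_v$, $v\in T$, and $-\cot\pi(g(T)+\eta)$, except that for $h\geq1$ one of the roots $\tau$ coming from $T\cap W$ is moved to $\tau+\eps\omega$. Note that $\omega=\eta=0$ if $h=0$. We have $\ell(q)=0$ by (\ref{eq:group}), and $q(t_u)=0$ for $u\in T\cap U$.

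If $h\geq1$, write $q=(t-\tau)^{h-1}(t-\tau-\eps\omega)R(t)$, where the coefficients of $R$ stay bounded as $\eps\to0$. Then
\[
q_j=0\ \mbox{ for }j\leq h-2,\qquad q_{h-1}=-\eps\omega R(\tau),\qquad q_h=R(\tau)+O(\eps).
\]
For $j\leq h-2$, the sum in the last line of (\ref{eq:sys}) is $O(\eps^2)$. For $j=h-1$, the left-hand side is $q_{h-1}+\eps\omega q_h+O(\eps^2)=O(\eps^2)$. So $q$ solves (\ref{eq:sys}) up to $O(\eps^2)$. As $p-q$ has degree at most $k$, step 2) gives $p-q=O(\eps^2)$. Comparing the coefficients of $t^k$, we obtain
\[
w_F(T)=\sum_{v\in T}t_v+\eps\omega-\cot\pi(g(T)+\eta)+O(\eps^2).
\]
Expansion of the cotangent in $\eta$ yields (\ref{eq:nest}).
\end{proof}

The next lemma says that $F$ hands the selection over to $G$, unless one of three exceptional situations occurs. For $g\in(\beta,1)$ we put
\[
\Delta(g)=\begin{cases}(g,\,1-g),&g<1/2,\\ \emptyset,&1/2\leq g\leq(1+\beta)/2,\\ (1+\beta-g,\,g),&g>(1+\beta)/2.\end{cases}
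\]
This is a subinterval of $(\beta,1)$.

\begin{lemma}[Selection]\label{lem:select}
Let $F$ be the flag from Lemma \ref{lem:nest}, with $\eps$ sufficiently small. If $F$ selects $T$, then one of the following holds for $g=g(T)$:
\begin{itemize}
\item[] S1: $T\cap W=\emptyset$;
\item[] S2: $g\leq\beta$;
\item[] S3: $g>\beta$, and no element of $T\cap U$ has its angle in $\Delta(g)$;
\item[] S4: $\beta<g<1-\beta$, no element of $T\cap U$ has its angle in $(g,g+\beta)$, and $G$ selects $T\cap W$.
\end{itemize}
\end{lemma}

\begin{proof}
There are finitely many subsets of $V$. So we can take $\eps$ so small that $w_F$ inherits every strict inequality between the terms of order zero in (\ref{eq:nest}) and, where these agree, every strict inequality between the terms of order one.

Suppose that $F$ selects $T$ by means of $v$, and that S1 and S2 fail. Put $S=T+v$ and $\sigma=g(S)\in(0,1)$. For $u\in S$ we have $g(S-u)=\fr(\sigma-\theta_u)$, and in particular $\theta_u\neq\sigma$. Up to a constant independent of $u$, the term of order zero in $w_F(S-u)$ is $-H(\theta_u)$, where
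\[
H(\theta)=\cot\pi\theta+\cot\pi(\sigma-\theta)=\frac{2\sin\pi\sigma}{\cos\pi(2\theta-\sigma)-\cos\pi\sigma}.
\]
It follows that
\begin{equation}\label{eq:max}
H(\theta_v)\geq H(\theta_u)\quad\mbox{for all }u\in T.
\end{equation}
Since S1 fails, this includes $H(\theta_v)\geq H(\beta)$. The second expression for $H$ shows:
\begin{itemize}
\item on $(0,\sigma)$, $H$ is positive and is a strictly decreasing function of $\min\{\theta,\sigma-\theta\}$;
\item on $(\sigma,1)$, $H$ is negative and is a strictly decreasing function of $|\theta-(1+\sigma)/2|$.
\end{itemize}
As $\sigma\neq0$, we have $g+\theta_v\neq1$. We distinguish two cases.

\emph{1) $g+\theta_v>1$.} Then $\theta_v=1+\sigma-g$. So $g$ and $\theta_v$ lie in $(\sigma,1)$, symmetrically about its midpoint. By (\ref{eq:max}), no angle of an element of $T$ lies strictly between them. Moreover, $H(\beta)\leq H(\theta_v)<0$ gives $\sigma<\beta$, whence $1-g<\theta_v<1+\beta-g$. Therefore $\Delta(g)$ lies strictly between $g$ and $\theta_v$, and S3 holds.

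\emph{2) $g+\theta_v<1$.} Then $\sigma=g+\theta_v$, and $\beta\leq\theta_v<\sigma$. From $H(\theta_v)\geq H(\beta)$ we get $\min\{\theta_v,g\}\leq\beta$. Since S2 fails, this forces $\theta_v=\beta$. Hence $v\in W$ and $\beta<g<1-\beta$. An angle $\theta_u\in(g,g+\beta)$ would satisfy $0<\sigma-\theta_u<\beta=\min\{\theta_v,\sigma-\theta_v\}$, which contradicts (\ref{eq:max}).

Finally, let $u\in T\cap W$. The sets $T$ and $T+v-u$ have the same checksum $g$ and the same term of order zero. The factor $1-\sin^2\pi\beta/\sin^2\pi g$ in (\ref{eq:nest}) is positive, because $\beta<g<1-\beta$. So $w_F(T)\leq w_F(T+v-u)$ implies
\[
w_G(T\cap W)\leq w_G((T\cap W)+v-u).
\]
Thus $G$ selects $T\cap W$, and S4 holds.
\end{proof}

The conditions on angles in S1--S4 refer to $T$ alone and not to the added element $v$. For this reason the estimates in the next section do not deteriorate as $n$ grows.

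\section{Sharpness}\label{sec:sharp}

We apply the nesting about $\log_2s$ times, with random angles.

\begin{proposition}[A flag which selects few sets]\label{prop:flag}
For all $1\leq k<n$ there is a flag on $[n]$ which selects at most $\frac{12}{k}\binom nk$ sets of size $k$.
\end{proposition}

\begin{proof}
\emph{1) Construction.} Put $\mu_j=k\,2^{-j}$ and $\beta_j=2/\mu_j$. Let $L$ be the least positive integer with $\mu_L\leq4$, so that $\beta_j<1/2$ for $1\leq j<L$.

Independently for each $v\in[n]$, choose a \emph{level} in $\{1,\ldots,L\}$. Level $j<L$ has probability $2^{-j}$, and level $L$ has the remaining probability $2^{-(L-1)}$. An element of level $j<L$ also receives an angle, uniformly distributed in $(\beta_j,1)$. Let $U_j$ be the set of elements of level $j$, and let $V_j=U_j\cup\dots\cup U_L$. Finally, choose $\phi_1,\ldots,\phi_{L-1}$ uniformly in $(0,1)$, independently of each other and of all previous choices.

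Start with the flag on $V_L$ from Example \ref{ex:max}. For $j=L-1,\ldots,1$, apply Lemmas \ref{lem:nest} and \ref{lem:select} with
\[
U=U_j,\quad W=V_{j+1},\quad\beta=\beta_j,\quad\phi=\phi_j,
\]
where $G$ is the flag already built on $V_{j+1}$. At this stage all elements of $V_{j+1}$ count with the angle $\beta_j$. The hypotheses on angles and checksums hold almost surely. The result is a flag $F$ on $V_1=[n]$.

\emph{2) A necessary condition for selection.} Fix a $k$-set $T$, and let $g_j$ be the checksum of $T\cap V_j$ at stage $j$. For $j<L$ we define two events:
\begin{itemize}
\item $\mathsf{Stop}_j$: one of S1, S2, S3 holds for $T\cap V_j$ at stage $j$;
\item $\mathsf{Pass}_j$: $\beta_j<g_j<1-\beta_j$, and no element of $T\cap U_j$ has its angle in $(g_j,g_j+\beta_j)$.
\end{itemize}
Let $\mathsf{Stop}_L$ be the sure event. By repeated use of Lemma \ref{lem:select}, the flag $F$ can select $T$ only if one of the events
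\[
\mathsf E_j=\mathsf{Pass}_1\cap\dots\cap\mathsf{Pass}_{j-1}\cap\mathsf{Stop}_j,\qquad j=1,\ldots,L,
\]
occurs. These events do not involve the parameters $\eps$.

\emph{3) Probabilities.} Because of the shifts $\phi_j$, the checksums $g_1,\ldots,g_{L-1}$ are independent and uniform in $(0,1)$, and they are independent of all levels and angles. We condition on the checksums. The $k$ elements of $T$ then still have independent pairs (level, angle) with the original distribution. They all avoid a given region of probability $y$ with probability $(1-y)^k\leq\e^{-ky}$. The relevant regions are as follows:
\begin{itemize}
\item $\mathsf{Pass}_i$ is either impossible, or it excludes a region in level $i$ of probability at least $2^{-i}\beta_i=2/k$;
\item S1 at stage $j$ excludes all levels above $j$, which have probability $2^{-j}=\mu_j/k$;
\item S3 at stage $j$ requires $g_j>\beta_j$, and it excludes a region in level $j$ of probability at least $|\Delta(g_j)|\,\mu_j/k$, where $|\Delta(g_j)|$ is the length of the interval formed with $\beta=\beta_j$.
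\end{itemize}
Regions in different levels are disjoint. Treating S1, S2 and S3 separately and integrating over the checksums, we get for $j<L$:
\[
\P(\mathsf E_j)\leq\e^{-2(j-1)}\left(\e^{-\mu_j}+\beta_j+\int_{\beta_j}^1\e^{-\mu_j|\Delta(g)|}\,dg\right).
\]
The three ranges in the definition of $\Delta$ contribute to the integral at most $1/(2\mu_j)$, $\beta_j/2$ and $1/(2\mu_j)$. Using $\beta_j=2/\mu_j$ and $\e^{-\mu}\leq1/(\e\mu)$, we arrive at
\[
\P(\mathsf E_j)\leq\e^{-2(j-1)}\,\frac{4+\e^{-1}}{\mu_j}.
\]
This also holds for $j=L$, since $\P(\mathsf E_L)\leq\e^{-2(L-1)}$ and $\mu_L\leq4$. Summation gives
\[
\sum_{j=1}^L\P(\mathsf E_j)\leq\frac{4+\e^{-1}}{k}\sum_{j\geq1}2^j\e^{-2(j-1)}
=\frac{2\,(4+\e^{-1})}{(1-2\e^{-2})\,k}<\frac{12}{k}.
\]
Hence the expected number of $k$-sets which satisfy the necessary condition from step 2) is less than $\frac{12}k\binom nk$. Some outcome of the random choices therefore gives the required flag.
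\end{proof}

\begin{theorem}[Sharpness of the Morse relation]\label{thm:main}
For every format $(m,n,s)$ there is a non-empty open set of simple data on which $d\leq14\,r_1/s$ and
\[
r-1\ \leq\ (n-s)\,d\ \leq\ 14\,(r-1).
\]
For every $x^*$ with $\|x^*\|_0=s$, this set contains data with $b=Ax^*$. If $m>s$, it also contains data with pairwise different M-stationary values.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:real} to the flag from Proposition \ref{prop:flag} with $k=s-1$. We obtain simple data with $s$ rows and $d_0\leq12\,r_1/(s-1)$. By Lemma \ref{lem:exit},
\[
d\leq\left(\frac{12}{s-1}+\frac1s\right)r_1.
\]
For $s\geq13$ this is at most $14\,r_1/s$. For smaller $s$ the same bound follows from $d\leq r_1$.

Now consider the set of all simple data with $m$ rows and $d\leq14\,r_1/s$. It is open, since $d$ is locally constant. By Lemma \ref{lem:gen}, it is non-empty and contains data of the two stated kinds. Finally, $r\geq n-s+1$ yields
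\[
\frac{(n-s)\,r_1}{s}=r-\frac{r}{n-s+1}\leq r-1.
\]
Together with (\ref{eq:morse-d}), this proves both inequalities.
\end{proof}

We have not optimized the constant $14$. The construction gives no control of the conditioning of $A$, and we do not know whether Theorem \ref{thm:main} holds for matrices with a small restricted isometry constant. We also do not know whether $d_{\min}/r_1\to\tu(s)$ for every fixed $s$. For $s=3$ and $s=4$, however, the classical constructions of Mantel and Tur\'an are realized by partial Fourier matrices.

\begin{proposition}[Small sparsity levels]\label{prop:small}
\begin{itemize}
\item[(a)] If $s=3$, then $d_{\min}=\lfloor(n-1)^2/4\rfloor+1$.
\item[(b)] If $s=4$, then $\tu(4)-o(1)\leq d_{\min}/r_1\leq4/9+o(1)$ as $n\to\infty$.
\end{itemize}
\end{proposition}

Here $\tu(4)\geq0.438$ by \citet{razborov}. The number in (a) is the corresponding connected covering number, cf.\ \citet{chappelon}; what is new is that SR attains it.

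\begin{proof}
By Lemma \ref{lem:gen}, it suffices for the upper bounds to give $s$-regular data with $s$ rows for which suitable strict inequalities between the values $\rho(T)$ hold. The numbers $\alpha_v$ below are pairwise different modulo $\pi$. The matrices are then $s$-regular, because a non-zero form of degree $s-1$ in $(\cos\alpha,\sin\alpha)$ has at most $s-1$ zeros modulo $\pi$.

(a) The supports of the decomposition points are the edges of a graph in which every triple contains an edge. By Mantel's theorem, such a graph has at least $\lfloor(n-1)^2/4\rfloor$ edges, with equality only for two disjoint cliques of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. In the case of equality, the merging process would never unite two triples whose majorities lie in different cliques. Such triples exist since $n\geq4$, but the process ends with one class. This proves the lower bound.

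For the upper bound, split $[n]$ into two parts of these sizes. Take $\alpha_v$ close to $0$ on one part and close to $\pi/2$ on the other. Put $a_v=(\cos2\alpha_v,\sin2\alpha_v,1)^\top$ and $b=(0,1,0)^\top$. The coefficients of the trigonometric polynomial
\[
2\sin(\alpha-\alpha_u)\sin(\alpha-\alpha_v)=\cos(\alpha_u-\alpha_v)-\cos(2\alpha-\alpha_u-\alpha_v)
\]
form a vector orthogonal to $a_u$ and $a_v$. Hence
\[
2\rho(\{u,v\})=\frac{\sin^2(\alpha_u+\alpha_v)}{1+\cos^2(\alpha_u-\alpha_v)}.
\]
This is close to $0$ for the $\lfloor(n-1)^2/4\rfloor$ pairs inside a part, and close to $1$ for the other pairs. After the former have been processed, all triples with their majority in the same part form one class. Only two classes remain, so exactly one further decomposition point follows.

(b) The lower bound is contained in Theorem \ref{thm:bounds}. For the upper bound, split $[n]$ into three almost equal parts indexed by $j=0,1,2$, and take $\alpha_v$ close to $j\pi/3$ on part $j$. Put
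\[
a_v=(\cos3\alpha_v,\sin3\alpha_v,\cos\alpha_v,\sin\alpha_v)^\top,\qquad b=\left(\cos\tfrac\pi3,\sin\tfrac\pi3,0,0\right)^\top.
\]
For a triple $T$ with $\Sigma=\sum_{v\in T}\alpha_v$ we have
\[
4\prod_{v\in T}\sin(\alpha-\alpha_v)=\sum_{v\in T}\sin(\alpha-\Sigma+2\alpha_v)-\sin(3\alpha-\Sigma).
\]
As in (a), it follows that
\[
2\rho(T)=\frac{\sin^2(\Sigma-\pi/3)}{1+\left|\sum_{v\in T}\e^{2\iu\alpha_v}\right|^2}.
\]
For triples of the types $(j,j,j+1)$, $(j,j,j)$, $(j,j,j+2)$ and $(0,1,2)$, with indices modulo $3$, this is close to $0$, $3/40$, $3/16$ and $3/4$, respectively. Every $4$-set contains a triple of one of the first two types. Indeed, it has two elements in some part $j$. Either a further element lies in part $j$ or $j+1$, or both further elements lie in part $j+2$ and give the type $(j+2,j+2,j)$. So all exits have one of the first two types, and $d_0\leq(4/9+o(1))\,r_1$. Lemma \ref{lem:exit} gives $d\leq d_0+r_1/(n-2)$.
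\end{proof}

\section{Gaussian data}\label{sec:gauss}

By Theorem \ref{thm:main} and Example \ref{ex:max}, the smallest value of $d/r_1$ is of order $1/s$, and the largest is $1-(s-1)/n$. The standard random model of compressed sensing lies at the upper end.

\begin{theorem}[Gaussian SR]\label{thm:gauss}
Let $m,n\geq2s$, and let $A$ have independent standard normal entries. Let $b=Ax^*+\gamma\zeta$, where $x^*$ is fixed with $\|x^*\|_0=s$, $\gamma\geq0$, and $\zeta$ is a standard normal vector independent of $A$. Then the data are almost surely simple, and
\[
\frac{s-1}{n}\ \leq\ \E\left(1-\frac d{r_1}\right)\ \leq\ \frac{16\,(s-1)}{n-2s+1}.
\]
\end{theorem}

\begin{proof}
For $\gamma>0$ the data have a density, and Lemma \ref{lem:gen}(a) gives simplicity. For $\gamma=0$ we use in addition Lemma \ref{lem:gen}(b), by which the polynomial from part (a) does not vanish identically on the subspace $b=Ax^*$. The lower bound follows from Theorem \ref{thm:bounds}. For the upper bound we fix an $(s-1)$-set $T$ and estimate the probability that $x^T$ is not an exit.

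\emph{1) A sufficient condition.} Let $\Pi$ be the orthogonal projection onto the range of $A_T$. For $u\in T$, let $\nu_u$ be a unit vector in this range which is orthogonal to the columns of $A_{T-u}$. For $v\notin T$ put
\[
a_v'=a_v-\Pi a_v,\qquad\nu=a'_v/\|a'_v\|_2,\qquad\delta=\nu^\top b.
\]
We claim that $x^T$ is the exit of $x^S$, $S=T+v$, if
\begin{equation}\label{eq:suff}
\|\Pi a_v\|_2\leq\|a_v'\|_2\quad\mbox{and}\quad3|\delta|<\min_{u\in T}|\nu_u^\top b|.
\end{equation}
Indeed, $2(\rho(T)-\rho(S))=\delta^2$. For $u\in T$ let $c=\nu_u^\top a_v/\|a'_v\|_2$, so that $|c|\leq1$. The vector $\nu_u-c\nu$ lies in the range of $A_S$ and is orthogonal to the columns of $A_{S-u}$. Hence
\[
2(\rho(S-u)-\rho(S))=\frac{(\nu_u^\top b-c\delta)^2}{1+c^2}>\frac{(2\delta)^2}{2}\geq\delta^2,
\]
which proves the claim.

\emph{2) One additional column.} Put $N=m-s+1\geq s+1\geq3$, $y=b-\Pi b$, and
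\[
Z=\min\left\{6,\ \frac{\sqrt N}{\|y\|_2}\,\min_{u\in T}|\nu_u^\top b|\right\}.
\]
There are at least $n'=n-2s+1$ indices $v\notin T\cup I_1(x^*)$. Their columns are independent of each other and of $(A_T,b)$. We condition on $(A_T,b)$ and consider one such $v$.

The variables $\|\Pi a_v\|_2^2$ and $\|a'_v\|_2^2$ are independent and $\chi^2$-distributed, with $s-1$ and $N$ degrees of freedom. So the first inequality in (\ref{eq:suff}) has probability at least $1/2$. Independently of these two variables, $\xi=\delta/\|y\|_2$ is distributed as a coordinate of a uniform unit vector in $\R^N$. Its density is proportional to $(1-\xi^2)^{(N-3)/2}$, so the distribution function of $|\xi|$ is concave on $[0,\infty)$. Chebyshev's inequality gives $\P(\sqrt N|\xi|<2)\geq3/4$. By concavity, $\P(\sqrt N|\xi|<Z/3)\geq Z/8$. Thus (\ref{eq:suff}) holds with conditional probability at least $Z/16$. It follows that
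\[
\P(x^T\mbox{ is not an exit})\leq\E\,\e^{-n'Z/16}.
\]

\emph{3) The distribution of $Z$.} Given $A_T$, the vector $b$ is normal with mean in the range of $A_T$. Its covariance is $\kappa^2$ times the identity, where $\kappa^2=\gamma^2+\sum_{v\notin T}(x^*_v)^2>0$. So each $\nu_u^\top b$ is normal with variance $\kappa^2$ and independent of $y$, and $\E\|y\|_2\leq\kappa\sqrt N$. For $0<z\leq6$ we obtain
\[
\P(Z<z)\leq(s-1)\,\frac{2}{\sqrt{2\pi}\,\kappa}\cdot\frac{z\,\E\|y\|_2}{\sqrt N}\leq(s-1)\,z.
\]
For $z>6$ the bound $\P(Z<z)\leq(s-1)z$ is trivial. Consequently,
\[
\E\,\e^{-n'Z/16}=\int_0^\infty\frac{n'}{16}\,\e^{-n'z/16}\,\P(Z<z)\,dz\leq\frac{16\,(s-1)}{n'}.
\]
Since every exit is a decomposition point, averaging over $T$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Beck and Eldar(2013)]{beck}
Beck, A. and Eldar, Y.~C. (2013). Sparsity constrained nonlinear optimization: optimality conditions and algorithms. \emph{SIAM J. Optim.}, 23:1480--1509.

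\bibitem[Burdakov et~al.(2016)]{burdakov}
Burdakov, O., Kanzow, C., and Schwartz, A. (2016). Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method. \emph{SIAM J. Optim.}, 26:397--425.

\bibitem[Chappelon et~al.(2015)]{chappelon}
Chappelon, J., Knauer, K., Montejano, L.~P., and Ram\'irez Alfons\'in, J.~L. (2015). Connected covering numbers. \emph{J. Combin. Des.}, 23:534--549.

\bibitem[de~Caen(1983)]{decaen83}
de~Caen, D. (1983). Extension of a theorem of Moon and Moser on complete subgraphs. \emph{Ars Combin.}, 16:5--10.

\bibitem[de~Caen(1994)]{decaen94}
de~Caen, D. (1994). The current status of Tur\'an's problem on hypergraphs. In \emph{Extremal Problems for Finite Sets}, Bolyai Soc. Math. Stud. 3, pages 187--197.

\bibitem[Floudas and Jongen(2005)]{floudas}
Floudas, C.~A. and Jongen, H.~Th. (2005). Global optimization: local minima and transition points. \emph{J. Global Optim.}, 32:409--415.

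\bibitem[Frankl and R\"odl(1985)]{frankl}
Frankl, P. and R\"odl, V. (1985). Lower bounds for Tur\'an's problem. \emph{Graphs Combin.}, 1:213--216.

\bibitem[Gao et~al.(2026)]{gao}
Gao, J., Kuang, P., Pikhurko, O., and Wang, Y. (2026). An improved bound on the minimum size of Tur\'an $(r+1,r)$-systems. arXiv:2608.23967.

\bibitem[Jongen et~al.(2000)]{jjt}
Jongen, H.~Th., Jonker, P., and Twilt, F. (2000). \emph{Nonlinear Optimization in Finite Dimensions}. Kluwer, Dordrecht.

\bibitem[Kalai(1985)]{kalai}
Kalai, G. (1985). Hyperconnectivity of graphs. \emph{Graphs Combin.}, 1:65--79.

\bibitem[Kim and Roush(1983)]{kim}
Kim, K.~H. and Roush, F.~W. (1983). On a problem of Tur\'an. In \emph{Studies in Pure Mathematics}, pages 423--425. Birkh\"auser, Basel.

\bibitem[L\"ammel and Shikhman(2019)]{ls19}
L\"ammel, S. and Shikhman, V. (2019). On nondegenerate M-stationary points for sparsity constrained nonlinear optimization. arXiv:1912.04087.

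\bibitem[L\"ammel and Shikhman(2020)]{ls20}
L\"ammel, S. and Shikhman, V. (2020). Critical point theory for sparse recovery. arXiv:2002.10913.

\bibitem[Lin and Swanepoel(2020)]{lin}
Lin, A. and Swanepoel, K. (2020). On sets defining few ordinary hyperplanes. \emph{Discrete Anal.}, Paper No.~4.

\bibitem[Mantel(1907)]{mantel}
Mantel, W. (1907). Vraagstuk XXVIII. \emph{Wiskundige Opgaven}, 10:60--61.

\bibitem[Pikhurko(2025)]{pikhurko}
Pikhurko, O. (2025). Constructions of Tur\'an systems that are tight up to a multiplicative constant. \emph{Adv. Math.}, 464:110148.

\bibitem[Razborov(2010)]{razborov}
Razborov, A.~A. (2010). On 3-hypergraphs with forbidden 4-vertex configurations. \emph{SIAM J. Discrete Math.}, 24:946--963.

\bibitem[Shikhman and L\"ammel(2021)]{sl21}
Shikhman, V. and L\"ammel, S. (2021). Cardinality-constrained optimization problems in general position and beyond. arXiv:2106.08083.

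\bibitem[Tur\'an(1941)]{turan}
Tur\'an, P. (1941). On an extremal problem in graph theory (in Hungarian). \emph{Mat. Fiz. Lapok}, 48:436--452.

\bibitem[Warren(1968)]{warren}
Warren, H.~E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178.

\end{thebibliography}

\end{document}
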